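# On the complexity of gap function cuts for monotone variational inequalities; a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the complexity theorem of Perakis and Zaretsky for their three cutting plane schemes. We keep their setting: a compact convex feasible region and a bounded problem function with the Jacobian similarity and Lipschitz properties. For small $\varepsilon$, we recover their bound on the number of iterations needed to compute an $\varepsilon$-approximate solution. One inequality handles all three schemes, and its proof uses neither a duality theorem nor the existence of a solution. For two of the schemes the output can be an iterate. For the third, which uses Dikin ellipsoids, it is a weighted average. An example shows that every iterate of this scheme can have a large gap, so our argument also repairs the original proof.

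**Key Words:** Variational inequalities, Cutting plane methods, Gap functions, Complexity

**AMS Subject Classifications:** Primary 90C33; Secondary 90C25

## 1 Introduction

Given a convex set $K\subseteq\mathbb R^N$ and a function $f:K\to\mathbb R^N$, the variational inequality problem (VIP) asks for

$$x^*\in K\ \text{ with }\ f(x^*)'(z-x^*)\ge 0\ \text{ for all } z\in K. \tag{1}$$

The weak problem (WVIP) replaces $f(x^*)$ by $f(z)$ in (1).

Cutting plane methods for these problems include the ellipsoid method of Lüthi [6] and the general geometric framework (GGF) of Magnanti and Perakis [7]. Perakis and Zaretsky [11] equipped the GGF with three kinds of cuts derived from the dual gap function. Their main complexity result, Theorem 6 of [11], states that each of these schemes computes an $\varepsilon$-approximate VIP solution in a number of iterations logarithmic in $1/\varepsilon$. That theorem and its companion for the WVIP, Theorem 5 of [11], are our subject. We do not discuss the results of [11] on limit points or on affine scaling.

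The proof in [11] passes through four propositions, a lemma and two earlier theorems. It relates the cuts to level sets, shrinks $K$ toward an exact solution, and converts among four gap functions. One of these conversions, Lemma 2 of [11], is false for the scheme that uses Dikin ellipsoids.

The literature offers two other approaches. The first shows that a cut at a poor iterate misses a weak solution by a definite margin (see Anagnostides et al. [1] and Soleymani et al. [13], who treat wider problem classes). It presupposes a weak solution, and Dikin ellipsoid cuts have no such margin.

The second approach averages the points at which $f$ was evaluated. The weights can come from the dual of an auxiliary piecewise linear problem (see Lemaréchal et al. [5] and Nemirovski [8]; see also the minimax argument in [1]). They can also be built from the localizing ellipsoids or polytopes (see Nemirovski et al. [9], Rodomanov and Nesterov [12] and Gladin et al. [4]). These constructions are designed to be cheap. They weight the feasibility cuts as well, and so need a further estimate showing that the other cuts retain enough weight.

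Our proof is closest to the second approach, and its ingredients are classical. Comparing volumes with a shrunken copy of $K$ is a device of Nemirovsky and Yudin [10] that [11] also uses. Least squares residuals serve as multipliers in elementary proofs of theorems of the alternative (see Dax [3] and Contesse et al. [2]). Our simplification is to *shrink $K$ toward the least squares point*. The volume comparison then shows that the residuals are not all zero, and the optimality of that point shows that they are suitable weights.

In summary, under the assumptions of [11] and for small $\varepsilon$, this paper

- derives both complexity theorems, for all three schemes, from a single inequality;
- uses only the mean value theorem, the scaling of volume and the first order condition at a minimum;
- shows that the Dikin ellipsoid scheme cannot, in general, return one of its iterates.

The rest of this section fixes definitions and assumptions. Section 2 describes the schemes, and Section 3 contains the entire proof. Section 4 gives the example, on which the proof does not depend. Section 5 concludes.

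### 1.1 Preliminaries

We write $n$ for the dimension of $K$. Balls and volumes are taken in the affine hull of $K$, logarithms are to base 2, and $a_+=\max\{a,0\}$.

**Definition 1** The *primal* and *dual gap functions* are

$$C_p(x)=\max_{z\in K}f(x)'(x-z),\qquad C_d(x)=\max_{z\in K}f(z)'(x-z).$$

We call $x\in K$ an *$\varepsilon$-approximate VIP solution* when $C_p(x)\le\varepsilon$, and an *$\varepsilon$-approximate WVIP solution* when $C_d(x)\le\varepsilon$.

**Assumption 1** *The set $K$ is compact and convex. It contains a ball of radius $2^{-l}$, where $2l\ge\log n+1$, and lies in a ball of radius $2^L$. We put $D=2^{L+1}$.*

**Assumption 2** *The function $f$ is differentiable, and $\|f(x)\|\le M$ on $K$.*

**Assumption 3** (Jacobian similarity) *For some $\rho\ge1$, we have $0\le d'\nabla f(y)d\le\rho\, d'\nabla f(x)d$ for all $x,y\in K$ and all $d$.*

**Assumption 4** (Lipschitz property) *For some $\lambda>0$, we have $d'\nabla f(x)d\le\lambda\|d\|^2$ for all $x\in K$ and all $d$.*

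These are Assumptions 1, 4, 5, 8 and 9 of [11]. We do not need the rank and nondegeneracy conditions in Assumptions 6 and 7 of [11].

## 2 The GGF with Linear Cuts

### 2.1 The Framework

The GGF maintains "nice" sets $P^j$, such as ellipsoids or polytopes, whose volumes decrease by a factor $b(n)\in(0,1)$.

**The General Geometric Framework**

1. Begin with a nice set $P^0\supseteq K$. At iteration $j$, let $x^j$ be the center of $P^j$, and make one of the next two cuts.
2. Feasibility cut. Choose a set $S^j\supseteq K$.
3. Optimality cut, for which $x^j\in K$. Choose $y^j\in K$ and let $S^j=\{z\in K\mid h_j(z)\ge0\}$, where
$$h_j(z)=f(y^j)'(x^j-z).$$
4. Choose a nice set $P^{j+1}\supseteq P^j\cap S^j$ with $\mathrm{Vol}(P^{j+1})\le b(n)\mathrm{Vol}(P^j)$.

If $h_j$ vanishes identically on $K$, then $y^j$ solves (1) and the method stops.

Fix a number $k$ of iterations, and let $J$ index the optimality cuts among them. A point of $K$ starts in $P^0$ and survives every feasibility cut. Therefore,

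$$w\in K\setminus P^k\quad\Longrightarrow\quad h_j(w)<0\ \text{ for some } j\in J. \tag{2}$$

### 2.2 The Three Schemes

For $x,y\in K$, let

$$q_x(y)=f(x)'(x-y)-\rho\,(x-y)'\nabla f(x)(x-y).$$

At $x=x^j$, the schemes of [11] take $y^j$ to be a maximizer in one of the following problems.

- **Scheme 0** (exact gap function): $C_d^0(x)=C_d(x)=\max_{y\in K}f(y)'(x-y)$.
- **Scheme 1**: $C_d^1(x)=\max_{y\in K}q_x(y)$.
- **Scheme 2**: $C_d^2(x)=\max_{y\in E(x)}q_x(y)$.

Scheme 2 and the function $C_d^2$ apply when $K=\{x\mid Ax=c,\ x\ge0\}$. They use the Dikin ellipsoid

$$E(x)=\{x+Xv\mid AXv=0,\ \|v\|\le r\},$$

where $X=\mathrm{diag}(x)$ and $r\in(0,1)$. Notice that $x\in E(x)\subseteq K$.

### 2.3 The Output

The theorems of [11] do not say which point is returned. We specify two candidates.

**The best iterate.** Let $\gamma_j=f(y^j)'(x^j-y^j)$ and $\gamma=\min_{j\in J}\gamma_j$. We denote by $\hat x$ an iterate $x^j$ with $\gamma_j=\gamma$.

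**The weighted average.** Given a tolerance $\eta>0$, let $\bar z$ minimize

$$\Phi(z)=\tfrac12\sum_{j\in J}\big(\eta-h_j(z)\big)_+^2$$

over the compact set $K$, and put

$$p_j=\big(\eta-h_j(\bar z)\big)_+,\qquad \bar x=\frac{\sum_{j\in J}p_jy^j}{\sum_{j\in J}p_j}.$$

Finding $\bar x$ takes one convex minimization and no further evaluation of $f$. For polyhedral $K$ this is a convex quadratic program, the kind of problem that Scheme 1 solves at every optimality cut. As in [11], we count iterations and regard subproblems as solved exactly.

## 3 Complexity Analysis

### 3.1 Key Properties

We first record what the assumptions on the Jacobian provide. Part (b) uses the standard short step argument, which also underlies Proposition 4 of [11].

**Lemma 1** *Let Assumptions 1–3 hold.*

*(a) The function $f$ is monotone, and $0\le C_d^2\le C_d^1\le C_d$ on $K$. In Scheme $i$, we have $\gamma_j\ge C_d^i(x^j)\ge0$ for every $j\in J$.*

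*(b) Suppose also that Assumption 4 holds and $0<\varepsilon\le2\rho\lambda D^2$. If $x\in K$ and $C_d^1(x)\le\varepsilon^2/(4\rho\lambda D^2)$, then $C_p(x)\le\varepsilon$.*

**Proof.** (a) For $x,y\in K$, the mean value theorem and Assumption 3 give

$$0\le\big(f(x)-f(y)\big)'(x-y)\le\rho\,(x-y)'\nabla f(x)(x-y).$$

The left inequality is monotonicity. The right one says that $q_x(y)\le f(y)'(x-y)$. Together with $q_x(x)=0$, it yields the remaining claims.

(b) Let $t=\varepsilon/(2\rho\lambda D^2)\le1$. For every $z\in K$,

$$t\,f(x)'(x-z)-\rho\lambda D^2t^2\le q_x\big(x+t(z-x)\big)\le C_d^1(x)\le t\varepsilon/2.$$

Dividing by $t$ gives $f(x)'(x-z)\le\varepsilon$. ■

The next proposition is the core of the proof. It holds however the points $y^j\in K$ are chosen.

**Proposition 1** *Let Assumptions 1 and 2 hold, and let $f$ be monotone. Suppose that $0<\eta\le MD$ and*

$$\mathrm{Vol}(P^k)<\Big(\frac{\eta}{MD}\Big)^n\mathrm{Vol}(K). \tag{3}$$

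*Then $p_j>0$ for some $j\in J$, so that $\hat x$ and $\bar x$ are well defined, and*

$$\gamma+C_d(\bar x)\le\eta. \tag{4}$$

**Proof.** The set $\bar z+\frac{\eta}{MD}(K-\bar z)$ lies in $K$, and by (3) it contains a point $w\notin P^k$. By (2), $h_j(w)<0$ for some $j\in J$. Since $\|w-\bar z\|\le\eta/M$ and $\|f(y^j)\|\le M$, we obtain $h_j(\bar z)<\eta$. That is, $p_j>0$.

Now let $z\in K$. The function $\Phi$ is differentiable, with $\nabla\Phi(\bar z)=\sum_jp_jf(y^j)$. Since $\bar z$ minimizes $\Phi$ over $K$, we have $\sum_jp_jf(y^j)'(z-\bar z)\ge0$. Hence,

$$\begin{aligned}
\eta\sum_jp_j&\ge\sum_jp_jh_j(\bar z)&&\text{(since $h_j(\bar z)<\eta$ when $p_j>0$)}\\
&\ge\sum_jp_jh_j(z)&&\text{(by the optimality of $\bar z$)}\\
&=\sum_jp_j\big(\gamma_j+f(y^j)'(y^j-z)\big)\\
&\ge\sum_jp_j\big(\gamma+f(z)'(y^j-z)\big)&&\text{(by monotonicity)}\\
&=\big(\gamma+f(z)'(\bar x-z)\big)\sum_jp_j .
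\end{aligned}$$

Dividing by $\sum_jp_j$ and maximizing over $z$ gives (4). ■

### 3.2 Complexity Bounds

It remains to express (3) through the constants of [11],

$$L_1=L+3l+\log\frac M\varepsilon,\qquad L_2=L+3l+2\log\frac{(M\lambda)^{1/2}\rho\,2^{L+1}}{\varepsilon}.$$

**Theorem 1** (Theorem 5 of [11]) *Let Assumptions 1–3 hold, and let $0<\varepsilon\le MD$. Run Scheme $i\in\{0,1,2\}$ for*

$$k\ge\frac{nL_1+\log\mathrm{Vol}(P^0)}{-\log b(n)}$$

*iterations, and take $\eta=\varepsilon$. Then $\bar x$ is an $\varepsilon$-approximate WVIP solution. Moreover, $C_d^i(\bar x)\le\varepsilon$ and $C_d^i(\hat x)\le\varepsilon$.*

**Proof.** The set $K$ contains a cube of side $2^{1-l}/\sqrt n$, and $2^{2l}\ge2n$. Therefore,

$$\frac{\varepsilon}{MD}\mathrm{Vol}(K)^{1/n}\ge\frac{2^{2l-L_1}}{\sqrt n}>2^{-L_1}\ge\mathrm{Vol}(P^k)^{1/n},$$

which is (3). By Lemma 1(a), $f$ is monotone and both terms on the left of (4) are nonnegative. Each is thus at most $\varepsilon$. The same lemma gives $C_d^i(\bar x)\le C_d(\bar x)$ and $C_d^i(\hat x)\le\gamma$. ■

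The main theorem now follows by a change of tolerance.

**Theorem 2** (Theorem 6 of [11]) *Let Assumptions 1–4 hold, and let $0<\varepsilon\le\min\{MD,\,2\rho\lambda D^2\}$. Run any of the three schemes for*

$$k\ge\frac{n(L_2+2)+\log\mathrm{Vol}(P^0)}{-\log b(n)}$$

*iterations, and take $\eta=\varepsilon^2/(4\rho\lambda D^2)$. Then $\bar x$ is an $\varepsilon$-approximate VIP solution. For Schemes 0 and 1, so is the iterate $\hat x$.*

*In particular, when $L_2\ge1$ and $\log\mathrm{Vol}(P^0)=O(nL_2)$, it suffices to perform $O\!\left(-\frac{nL_2}{\log b(n)}\right)$ iterations.*

**Proof.** We have $\eta\le\varepsilon/2\le MD$ and

$$L+3l+\log(M/\eta)=L_2+2-\log\rho\le L_2+2.$$

Thus Theorem 1 applies with $\eta$ in place of $\varepsilon$. Since $C_d^1\le C_d$, it gives $C_d^1(\bar x)\le\eta$ for every scheme, and $C_d^1(\hat x)\le\eta$ for Schemes 0 and 1. Lemma 1(b) completes the proof. ■

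**Remarks:**

1. The conditions on $\varepsilon$ and $P^0$ are tacit in [11]. The step size in its Proposition 4 is admissible only when $\varepsilon\le\lambda D^2/2$, and its Proposition 5 needs the bound on $\mathrm{Vol}(P^0)$. For $\varepsilon>MD$, every feasible point is an $\varepsilon$-approximate solution. All of our conditions hold if, for example, $L\ge0$, $\varepsilon\le\min\{M,\lambda\}$ and $P^0$ lies in a cube of side $D$. The bound in Theorem 1 is then $O(-nL_1/\log b(n))$.

2. Under these conditions, Theorem 2 gives $O(nL_2)$ iterations for the method of centers of gravity and $O(n^2L_2)$ iterations for the ellipsoid method.

## 4 The Iterates of Scheme 2

Lemma 2 of [11] asserts that $C_d^2(x)\le\varepsilon$ implies $C_d(x)\le\rho^2\varepsilon$. This would let Scheme 2 return an iterate. In this section we show that the implication fails, and that Theorem 2 cannot be strengthened in this way.

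**Proposition 2** *There is a VIP satisfying Assumptions 1–4, and also Assumptions 6 and 7 of [11], on which Scheme 2 has an infinite run with the following properties.*

*(a) The nice sets are triangular prisms, and $b(n)=199/200$.*

*(b) Every $x^k$ is the center of gravity of $P^k$ and lies in the interior of $K$.*

*(c) $C_d^2(x^k)\to0$, while $C_p(x^k)=C_d(x^k)>1$ for all $k$.*

**Proof.** *The problem.* Let

$$K=[0,1]^2\times[-4,4],\qquad f(z)=(2-z_3,\ 2+z_3,\ z_1-z_2),\qquad r=1/10.$$

The Jacobian is skew-symmetric. We may therefore take $\rho=\lambda=1$, and we have $C_p=C_d$ and $q_x(y)=f(x)'(x-y)$. The problem is symmetric under $(z_1,z_2,z_3)\mapsto(z_2,z_1,-z_3)$.

To obtain the standard form, shift $z_3$ by 4, add three slack variables, and extend $f$ by zeros. Then $A$ has full row rank, and $AX^2A'$ is a positive diagonal matrix throughout $K$.

We work in the original coordinates. For an interior point $x$, let $m_i$ be the distance from $x_i$ to the nearer end of its interval. Then $E(x)=\{y\mid\|W^{-1}(y-x)\|\le r\}$, where $W=\mathrm{diag}(w_1,w_2,w_3)$ depends continuously on $x$ and $m_i/\sqrt2\le w_i\le m_i$. Scheme 2 chooses

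$$y=x-r\,\frac{W^2f(x)}{\|Wf(x)\|},\qquad\text{with}\qquad C_d^2(x)=r\|Wf(x)\|.$$

*The iterates.* Write $s(z)=z_1+z_2$ and $u(z)=z_1-z_2$, and let $s_k=(199/200)^k$. For even $k$, consider the segment of points $x$ with

$$x_3=3,\qquad s(x)=s_k,\qquad -s_k/10\le u(x)\le0.$$

On this segment $f(x)=(-1,5,u(x))$. Also $w_1,w_2\in[0.3s_k,\,0.55s_k]$, $w_1+w_2\le s_k$ and $w_3\le1$. It follows that $\|Wf(x)\|\le4s_k$, that $|y_3-3|\le1/10$, and that

$$\frac{s_k}{100}\le u(y)-u(x)=r\,\frac{w_1^2+5w_2^2}{\|Wf(x)\|}\le r(w_1+w_2)\le\frac{s_k}{10}.$$

By continuity, the segment contains a point $x^k$ for which $u(y^k)=0$. For odd $k$ we use the symmetric construction, with $x^k_3=-3$. In both cases $u_k=u(x^k)$ satisfies

$$s_k/100\le(-1)^{k+1}u_k\le s_k/10. \tag{5}$$

*The nice sets.* Define

$$P^k=\big\{z\ \big|\ s(z)\ge0,\ \ 2s(z)+3|u(z)-u_k|\le6s_k,\ \ |z_3-x_3^k|\le1200/s_k\big\}.$$

In the coordinates $(s,u)$, the base of this prism has vertices $(0,u_k\pm2s_k)$ and $(3s_k,u_k)$. Hence its center of gravity is $x^k$, and its volume is proportional to $s_k$. Moreover, $K\subseteq P^0$, since $2s(z)+3|u(z)|\le5$ on $K$.

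We next check that every $z\in P^k$ with $h_k(z)\ge0$ lies in $P^{k+1}$. By symmetry, let $k$ be even. Since $u(y^k)=0$, the cut reads

$$2\big(s(z)-s_k\big)\le y_3^k\big(u(z)-u_k\big).$$

On $P^k$ we have $|u(z)-u_k|\le2s_k$. The cut and (5) therefore give

$$2s(z)-3u(z)\le2s_k-3u_k+0.2s_k\le2.5s_k\le6s_{k+1}-3u_{k+1}.$$

Membership in $P^k$ and (5) give

$$2s(z)+3u(z)\le6s_k+3u_k\le5.97s_k\le6s_{k+1}+3u_{k+1}.$$

Finally, $|z_3+3|\le1200/s_k+6\le1200/s_{k+1}$. Thus $z\in P^{k+1}$, which proves (a) and (b).

*The gaps.* We have $C_d^2(x^k)\le0.4s_k\to0$. For even $k$, the point $z=(1,0,0)$ gives $f(x^k)'(x^k-z)=2s_k+1>1$. The odd case is symmetric. ■

**Remark:** Proposition 2 concerns the GGF with general nice sets, which is the setting of [11]. It does not decide whether Scheme 2 can return an iterate in a particular case, such as the ellipsoid method. Theorem 2 covers every such case through $\bar x$.

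## 5 Conclusions

In this paper we have derived the complexity theorems of Perakis and Zaretsky from the inequality $\gamma+C_d(\bar x)\le\eta$. The three schemes enter only through the bound $\gamma_j\ge C_d^i(x^j)\ge0$. The term $\gamma$ certifies an iterate of Schemes 0 and 1, and the term $C_d(\bar x)$ certifies a weighted average for all three. For Scheme 2 in the general framework, some output other than an iterate is unavoidable.
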